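# Local weights for the outer approximation of the intersection of randomly oriented ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance intersection encloses the intersection of $N$ ellipsoids in $\mathbb R^n$ using a convex combination of their information matrices. The cost that selects the weights is not a sum of local terms. We ask how much this coupling matters when the ellipsoids have arbitrary shapes and independent, uniformly random orientations. For the volume cost, we give a rule in which each agent computes its weight from its own eigenvalues and one shared scalar. If $\eta=(\log N)/n\le1$, its expected log-determinant loss per dimension, against the best centralized weights, is at most $4\sqrt{\eta\log(e/\eta)}+3(1+\log n)/n$ for all eigenvalues. For large even $n$ and $n^3\le N\le e^n$, there are shapes for which all weights that ignore the orientations lose at least $\sqrt\eta/100$. We also locate the support of the exact optimum for square Gaussian Wishart covariances, as $n\to\infty$ and $N/n\to\infty$. Up to $o(n)$ exceptions, it consists of the agents with the largest information traces: $3n/2$ of them for the volume cost and $2n$ for the trace cost.

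## I. Introduction

Outer ellipsoids of an intersection of ellipsoids are a basic tool for fusing estimates with unknown correlations. Covariance intersection (CI) [2] obtains one from a convex combination of the inverse covariances. Aldana-López, Sebastián, Aragüés, Montijano and Sagüés [1] compute the best weights over a network. They point out that the cost is not separable, and their agents therefore track the full $n\times n$ combination throughout the optimization. In their experiment with random covariances, only two of six agents receive a positive weight. This suggests asking whether, for random sensors, an agent can find its weight without learning the matrices of the others.

Weights that avoid the optimization are known as fast CI. For instance, Niehsen [3] takes them inversely proportional to the traces of the covariances. This choice can be arbitrarily far from optimal (Section V). The weight problem is also an optimal design problem, so some optimum uses at most $n(n+1)/2$ agents [4]. That bound does not tell how many agents are typically used, or which ones.

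The closest results come from information theory. Viswanath, Tse and Anantharam [5] showed that a water-filling policy that ignores random signal directions is asymptotically optimal for a log-determinant objective. Their summands have rank one, are added to a fixed multiple of the identity, and are proportional in number to the dimension. Couillet, Hoydis and Debbah [6] approximate the log-determinant of a fixed number of randomly rotated summands with bounded spectra and given powers. A variational formula for the corresponding free convolution limit appears in [7]. CI calls for more: the matrices have full rank and arbitrary conditioning, $N$ may be far larger than $n$, and the competing weights are chosen after seeing the orientations.

This work gives a local rule with a finite-size guarantee for the volume cost under independent uniform orientations. The guarantee holds for all spectra and tends to zero when $\log N=o(n)$, a range that cannot be enlarged. We then determine the asymptotic support of the exact optimum in the Gaussian version of the experiment in [1].

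Several ingredients are borrowed. The formula for the expected determinant is a case of finite free convolution [8]. Comparing a coefficient with an infimum of its generating polynomial follows Gurvits [9]. Expanding into minors before applying Jensen's inequality is a device from capacity bounds [10]. Lemma 5 uses the rank-one removal method of Silverstein and Bai [11].

**Notation:** $\Delta$ is the probability simplex in $\mathbb R^N$ and $x_+=\max\{x,0\}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The $k$-th elementary symmetric polynomial of the eigenvalues of $A$ is $e_k(A)$. The symbols $o_P$ and $O_P$ denote orders in probability, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. Problem statement

Each of $N\ge2$ agents in a connected network holds a matrix $P_i\succ0$ of size $n\ge2$. It defines the ellipsoid $\mathcal E(P_i)=\{y:y^\top A_iy\le1\}$, where $A_i=P_i^{-1}$. For $\lambda\in\Delta$, let $Q(\lambda)=\sum_i\lambda_iA_i$. Then $\mathcal E(Q(\lambda)^{-1})$ contains $\bigcap_i\mathcal E(P_i)$. The program studied in [1] is

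$$\min_{\lambda\in\Delta}f_\mu(Q(\lambda)),\tag{1}$$

with one of the following costs.

| $\mu$ | $f_\mu(Q)$ | $-\nabla f_\mu(Q)$ |
|---|---|---|
| 0 | $-\operatorname{tr}Q$ | $I$ |
| 1 (volume) | $-\log\det Q$ | $Q^{-1}$ |
| 2 (trace) | $\operatorname{tr}Q^{-1}$ | $Q^{-2}$ |

For $\mu=0$, it is optimal to select one agent with the largest $\operatorname{tr}A_i$. The other two costs are strictly convex and decreasing in $Q$, and they couple the agents. We measure the volume loss of a weight vector by

$$\mathcal L(\lambda)=\frac1n\Big(\max_{\lambda'\in\Delta}\log\det Q(\lambda')-\log\det Q(\lambda)\Big)\ge0 .$$

Thus the geometric mean of the semi-axes exceeds its optimal value by the factor $e^{\mathcal L/2}$. The benchmark is always the optimum of (1), rather than the smallest of all enclosing ellipsoids.

## III. Local computation of the weights

Agent $i$ forms a polynomial from its own eigenvalues:

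$$p_i(y)=\sum_{k=0}^n\bar e_{ik}\frac{y^k}{k!},\qquad \bar e_{ik}=e_k(A_i)\Big/\binom nk .$$

Given a level $\theta>0$, it sets $y_i(\theta)=0$ if $\operatorname{tr}A_i\le n\theta$. Otherwise, $y_i(\theta)$ is the positive solution of $p_i'(y)=\theta p_i(y)$. The weights and their sum are

$$\lambda_i(\theta)=\frac{\theta\,y_i(\theta)}n,\qquad s(\theta)=\sum_{i=1}^N\lambda_i(\theta).\tag{2}$$

By Lemma 1, these quantities are well defined and $s(\theta^\circ)=1$ for exactly one $\theta^\circ$. The proposed weights are $\lambda^\circ=\lambda(\theta^\circ)$.

**Assumption 1.** $A_i=U_iD_iU_i^\top$, where the $D_i\succ0$ are arbitrary deterministic diagonal matrices and the $U_i$ are independent Haar orthogonal matrices.

**Theorem 1.** *Let Assumption 1 hold and let $\eta=(\log N)/n\le1$. Then*

$$\mathbb E\,\mathcal L(\lambda^\circ)\le4\sqrt{\eta\log(e/\eta)}+\frac{3(1+\log n)}n .$$

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ be even, $N\ge n^3$ and $\eta=\min\{1,(\log N)/n\}$. Then there are $D_1,\dots,D_N$ such that, under Assumption 1, every deterministic $\lambda\in\Delta$ satisfies $\mathbb E\,\mathcal L(\lambda)\ge\sqrt\eta/100$.*

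**Remark 1.** The vector in Theorem 2 may depend on the spectra of all agents. Hence, as $n\to\infty$ through even values, eigenvalues suffice for vanishing expected loss on all spectra if and only if $\log N=o(n)$. For $n^3\le N\le e^n$, the two bounds differ by a factor of order $\sqrt{\log(e/\eta)}$. We do not close this gap.

The next result concerns the exact minimizers of (1), and it includes the trace cost.

**Theorem 3.** *Let $P_i=M_i^\top M_i$, where the $M_i$ are independent $n\times n$ matrices with independent standard Gaussian entries. Let $n\to\infty$ and $N/n\to\infty$. Fix $\mu\in\{1,2\}$, and put $J=1+\mu/2$ and $t_i=N\sigma_{\min}(M_i)/\sqrt n$.*

*(a) The support of every minimizer of (1) differs in $o_P(n)$ agents from the set of the $\lfloor Jn\rfloor$ agents with the largest $\operatorname{tr}A_i$. In particular, it has $(1+\mu/2+o_P(1))n$ elements.*

*(b) For $\mu=1$, the weights $\hat\lambda_i\propto(9/4-t_i^2)_+$ satisfy $\mathcal L(\hat\lambda)=o_P(1)$.*

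*(c) For $\mu=2$, both the minimum of (1) and the cost of the weights $\hat\lambda_i\propto t_i(2-t_i)_+$ equal $(4/3+o_P(1))\,n^3/N^2$.*

**Remark 2.** Theorem 3 puts no upper bound on $N$. The experiment in [1] draws the entries of $M_i$ uniformly. Our proof uses Gaussian entries and does not cover that distribution.

### A. Application to sensor fusion

The number $s(\theta)/N$ is an average of local scalars, so one scalar consensus run evaluates it. Since $s$ is continuous and monotone, the agents can bracket $\theta^\circ$ and bisect until $1\le s(\theta)\le1+\varepsilon$. Then $\lambda(\theta)/s(\theta)\ge\lambda^\circ/(1+\varepsilon)$ componentwise, so stopping there adds at most $\varepsilon$ to the loss.

Matrices are averaged only once, after the weights are fixed. This gives $Q(\lambda)$ and, from local estimates $\hat x_i$, the fused estimate $Q(\lambda)^{-1}\sum_i\lambda_iA_i\hat x_i$. The resulting ellipsoid covers the intersection for all orientations. Assumption 1 is needed only to control its size.

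## IV. Optimality analysis

### A. Arbitrary spectra

We first check that the rule is well posed.

**Lemma 1.** *The function $\log p_i$ is concave on $[0,\infty)$. The weight $\lambda_i(\theta)$ is well defined and continuous, and it decreases strictly from $1$ to $0$ on $(0,\operatorname{tr}A_i/n]$. Consequently, $s(\theta)=1$ has a unique solution.*

*Proof.* For $y>0$, let $K\in\{0,\dots,n\}$ have probabilities proportional to $\bar e_{ik}y^k/k!$. Put $\beta_k=\bar e_{i,k+1}/\bar e_{ik}$ for $k<n$, and $\beta_n=0$. By Newton's inequalities, $\beta_k$ is nonincreasing. Direct calculation gives

$$\frac{p_i'(y)}{p_i(y)}=\mathbb E\beta_K,\qquad\frac{yp_i'(y)}{p_i(y)}=\mathbb EK,\qquad y\frac{d}{dy}\mathbb E\phi(K)=\operatorname{Cov}(K,\phi(K))$$

for any function $\phi$. Hence $p_i'/p_i$ decreases strictly from $\operatorname{tr}A_i/n$ to $0$, while $yp_i'/p_i$ increases strictly from $0$ to $n$. The latter equals $n\lambda_i(\theta)$ at $y=y_i(\theta)$. The claims follow because $N\ge2$. ∎

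Write $A_i=\sum_ja_{ij}u_{ij}u_{ij}^\top$, where $u_{ij}$ are the columns of $U_i$. A *selection* is a tuple $S=(S_1,\dots,S_N)$ of subsets of $\{1,\dots,n\}$ whose sizes $k_i$ sum to $n$. Its *type* is $k=(k_1,\dots,k_N)$. Let $V_S$ be the square matrix with columns $u_{ij}$, $j\in S_i$. By the Cauchy–Binet formula,

$$\det Q(\lambda)=\sum_S\Big(\prod_i\lambda_i^{k_i}\prod_{j\in S_i}a_{ij}\Big)\det(V_S)^2.\tag{3}$$

The eigenvalues enter only through nonnegative coefficients. This is why the following estimates lead to bounds that hold for all spectra.

**Lemma 2.** *Under Assumption 1, $\mathbb E\det(V_S)^2=n!\prod_i\frac{(n-k_i)!}{n!}$. For every integer $\ell\ge1$, the variable $X_S=\det(V_S)^2/\mathbb E\det(V_S)^2$ satisfies*

$$\mathbb E\log X_S\ge-2(1+\log n),\qquad\mathbb EX_S^\ell\le\binom{n+\ell-1}{n}^{\ell}.$$

*Proof.* Split an $n\times n$ standard Gaussian matrix $G$ into blocks $G_i$ with $k_i$ columns. Apply Gram–Schmidt to each block, giving $G_i=V_iT_i$. The $V_i$ are independent uniform frames, independent of the triangular factors. Thus $V=[V_1,\dots,V_N]$ has the law of $V_S$, and

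$$\det(G)^2=\det(V)^2\prod_i\det(T_i)^2 .$$

Since $\mathbb E\det(G)^2=n!$ and $\mathbb E\det(T_i)^2=n!/(n-k_i)!$, the first formula follows. Moreover, $X_S$ has the law of $\mathbb E[X\mid V]$, where $X=\det(G)^2/n!$. By Jensen's inequality, it suffices to prove both bounds for $X$.

The variable $X$ is a product of independent factors $\chi_j^2/j$, $j=1,\dots,n$. The digamma bound $\psi(x)\ge\log x-1/x$ gives $\mathbb E\log(\chi_j^2/j)\ge-2/j$. The arithmetic–geometric mean inequality gives

$$\mathbb E(\chi_j^2/j)^\ell=\prod_{h=0}^{\ell-1}\Big(1+\frac{2h}j\Big)\le\Big(1+\frac{\ell-1}j\Big)^\ell .$$

Sum the first estimate over $j$ and multiply the second over $j$. ∎

Next, we show that $\lambda^\circ$ nearly maximizes $F(\lambda)=\mathbb E\det Q(\lambda)$.

**Lemma 3.** *Under Assumption 1, $F(\lambda)\le(Nn+1)F(\lambda^\circ)$ for all $\lambda\in\Delta$.*

*Proof.* By (3) and Lemma 2, $F(\lambda)/n!$ is the coefficient of $x^n$ in $\prod_ip_i(\lambda_ix)$. Let $z=n/\theta^\circ$ and $y_i=y_i(\theta^\circ)=\lambda_i^\circ z$. Lemma 1 gives

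$$\log p_i(y)\le\log p_i(y_i)+\theta^\circ(y-y_i)\qquad(y\ge0),$$

including when $y_i=0$. All coefficients are nonnegative and $\sum_i(\lambda_iz-y_i)=0$. Therefore

$$F(\lambda)/n!\le z^{-n}\prod_ip_i(\lambda_iz)\le z^{-n}g(z),\qquad g(x):=\prod_ip_i(\lambda_i^\circ x)=\sum_kg_kx^k .$$

The function $\log(x^{-n}g(x))$ is convex in $\log x$. Its derivative in that variable at $x=z$ is $\theta^\circ\sum_iy_i-n=0$. Hence $z$ minimizes $x^{-n}g(x)$.

Each $\lambda_i^\circ$ is below one, so the degree of $g$ lies between $2n$ and $Nn$. The coefficients of each $p_i$ are positive and log-concave by Newton's inequalities. Multiplication of polynomials preserves this property. Thus $g_nx^n$ is a largest term of $g(x)$ at $x=g_n/g_{n+1}$. For this $x$,

$$z^{-n}g(z)\le x^{-n}g(x)\le(Nn+1)g_n=(Nn+1)F(\lambda^\circ)/n! .\qquad∎$$

**Proof of Theorem 1.** By (3), $\det Q(\lambda^\circ)/F(\lambda^\circ)$ is a convex combination of the $X_S$ with deterministic coefficients. Concavity of the logarithm and Lemma 2 give

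$$\mathbb E\log\det Q(\lambda^\circ)\ge\log F(\lambda^\circ)-2(1+\log n).\tag{4}$$

To treat weights that depend on the orientations, group the selections by type. Let $Y_k$ be the average of the $X_S$ of type $k$, weighted proportionally to $\prod_i\prod_{j\in S_i}a_{ij}$. The $Y_k$ do not depend on $\lambda$, and $\det Q(\lambda)/F(\lambda)$ is a convex combination of them. By Lemma 3,

$$\max_{\lambda\in\Delta}\det Q(\lambda)\le(Nn+1)F(\lambda^\circ)\max_kY_k .$$

There are at most $N^n$ types. By convexity, each $Y_k$ obeys the moment bound of Lemma 2. Using $\mathbb E\log\max_kY_k\le\ell^{-1}\log\sum_k\mathbb EY_k^\ell$ and (4), we obtain

$$n\,\mathbb E\mathcal L(\lambda^\circ)\le\frac{n\log N}\ell+\log\binom{n+\ell-1}n+\log(Nn+1)+2(1+\log n).$$

Let $\omega=\sqrt{\eta\log(e/\eta)}$, so that $\eta\le\omega\le1$. Choose $\ell=\lceil x\rceil$ with $x=n\eta/\omega$. The first term is at most $n\omega$. Since $\ell-1\le x$, the second is at most

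$$x\log\big(e(1+n/x)\big)\le x\log(2e/\eta)\le2n\omega .$$

The third is at most $n\omega+1+\log n$. Adding these bounds proves the theorem. ∎

**Proof of Theorem 2.** Take $A_1=I+3\Pi$, where $\Pi$ is a uniformly random projection of rank $n/2$. For $j\ge2$, take $A_j=I+nu_ju_j^\top$ with $u_j$ uniform on the sphere. We condition on $\Pi$ throughout.

For deterministic $\lambda$, the matrix $\mathbb EQ(\lambda)$ has eigenvalues $2+2\lambda_1$ and $2-\lambda_1$, each with multiplicity $n/2$. Their product is at most $9/2$. By Jensen's inequality,

$$\tfrac1n\mathbb E\log\det Q(\lambda)\le\tfrac12\log\tfrac92.\tag{5}$$

We now construct better weights from the orientations. Let $\epsilon=\sqrt\eta/4$, $b_j=1-2\|\Pi u_j\|^2$ and $\mathcal J=\{j\ge2:b_j\ge\epsilon\}$. The density of $b_j$ on $[-1,1]$ is proportional to $(1-b^2)^{n/4-1}$, so it is at least $1/2$ at zero. Integration over $[\epsilon,2\epsilon]$ gives

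$$\mathbb P(b_j\ge\epsilon)\ge\tfrac\epsilon2(1-4\epsilon^2)^{n/4}\ge\tfrac\epsilon2e^{-2n\epsilon^2}\ge\tfrac\epsilon2N^{-1/8}.$$

Hence $M:=\mathbb E|\mathcal J|\ge\epsilon N^{7/8}/4$. Since $\epsilon^2\ge1/(16n)$ and $N\ge n^3$, this implies $n/M\le64\epsilon n^{-5/8}$.

When $\mathcal J\ne\emptyset$, give weight $1/2$ to agent 1 and divide the rest equally over $\mathcal J$. Call the resulting matrix $Q$. Given $\mathcal J$, the selected vectors are independent and identically distributed. By symmetry,

$$\mathbb E[nu_ju_j^\top\mid j\in\mathcal J]=(1-\bar b)\Pi+(1+\bar b)(I-\Pi)$$

for some $\bar b\in[\epsilon,1]$. Thus $\bar Q=\mathbb E[Q\mid\mathcal J]$ has eigenvalues $3-\bar b/2$ and $(3+\bar b)/2$. Their product is at least $\frac92(1+\epsilon/9)$.

Since $Q\succeq I$ and $I\preceq\bar Q\preceq3I$, the matrix $K=\bar Q^{-1/2}Q\bar Q^{-1/2}$ satisfies $K\succeq I/3$. Given $\mathcal J$, it has mean $I$, and $\mathbb E\|K-I\|_F^2\le n^2/(4|\mathcal J|)$. For $x\ge1/3$ we have $\log x\ge1-1/x\ge(x-1)-3(x-1)^2$. Consequently,

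$$\tfrac1n\mathbb E[\log\det Q\mid\mathcal J]\ge\tfrac12\log\tfrac92+\frac\epsilon{20}-\frac n{|\mathcal J|}.$$

Chebyshev's inequality gives $\mathbb P(|\mathcal J|<M/2)\le4/M$. On that event the optimal log-determinant is still nonnegative. Therefore

$$\tfrac1n\mathbb E\max_\lambda\log\det Q(\lambda)\ge\tfrac12\log\tfrac92+\frac\epsilon{20}-\frac{2n+4}M .$$

The last fraction is at most $\epsilon/100$ for large $n$. Subtracting (5) leaves at least $\epsilon/25=\sqrt\eta/100$. ∎

### B. Gaussian covariances

From now on, the hypotheses of Theorem 3 hold. We use three known estimates.

**Proposition 1.**

*(i) (Szarek [13]; see [14, Theorem 1.2].) The $k$-th smallest singular value $\sigma_k$ of an $n\times n$ standard Gaussian matrix satisfies $\mathbb P(\sigma_k\le xk/\sqrt n)\le(Cx)^{k^2}$ for $x>0$ and $1\le k\le n$.*

*(ii) ([15, Theorem II.13].) An $n\times k$ standard Gaussian matrix with $k\ge n$ satisfies $\mathbb P(\sigma_{\min}\le\sqrt k-\sqrt n-x)\le e^{-x^2/2}$ for $x>0$.*

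*(iii) (Concentration on the sphere [16].) If $u$ is a uniform unit vector and $H$ is a fixed symmetric matrix, then $\mathbb P(|u^\top Hu-\operatorname{tr}H/n|>x\|H\|)\le Ce^{-cnx^2}$ for $x>0$.*

Let $\nu=n/N$ and $B_i=\nu^2A_i$, and redefine $Q(\lambda)=\sum_i\lambda_iB_i$. This leaves the minimizers and $\mathcal L$ unchanged, and divides $f_2$ by $\nu^2$. Let $\sigma_{i1}\le\dots\le\sigma_{in}$ be the singular values of $M_i$. Separating the largest eigenvalue of $B_i$ gives

$$B_i=nt_i^{-2}u_iu_i^\top+R_i,\qquad Q(\lambda)=L(\lambda)+R(\lambda),$$

where $L(\lambda)=\sum_i\lambda_int_i^{-2}u_iu_i^\top$ and $R(\lambda)=\sum_i\lambda_iR_i$. By rotational invariance, the eigenvector bases can be taken Haar distributed and independent of the eigenvalues. Define also $r_i=(\operatorname{tr}B_i/n)^{-1/2}$.

The next lemma describes the strongest agents and shows that the remainders are negligible.

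**Lemma 4.**

*(a) $\mathbb P(t_i\le t)\le\nu t$ for all $t>0$. For bounded measurable $\phi$ with bounded support, $\frac1n\sum_i\phi(t_i)\to\int_0^\infty\phi(t)\,dt$ in probability.*

*(b) $\nu^{-1}\mathbb P(r_i\le r)$ is at most $Cr$ for all $r>0$, and tends to $r$ for fixed $r$.*

*(c) $\sup_{\lambda\in\Delta}\log\det(I+R(\lambda))=o_P(n)$.*

*Proof.* (a) We follow Edelman [12]. The ordered eigenvalues of a $d\times d$ standard Wishart matrix with $k$ degrees of freedom have density

$$K_{d,k}\prod_jx_j^{(k-d-1)/2}e^{-x_j/2}\prod_{j<l}|x_j-x_l|,\qquad K_{d,k}^{-1}=\Big(\frac{2^k}\pi\Big)^{d/2}\prod_{j=1}^d\Gamma\Big(\frac{k-j+1}2\Big)\Gamma\Big(\frac j2\Big).$$

Take $d=k=n$ and integrate out all but the smallest eigenvalue. This shows that $\sigma_{i1}^2$ has density

$$c_nx^{-1/2}\Big[e^{-x/2}\,\mathbb E\prod_j(1-x/\xi_j)_+\Big],\qquad c_n=\frac{K_{n,n}}{K_{n-1,n+1}}=\frac{\Gamma((n+1)/2)}{\sqrt2\,\Gamma(n/2)} .$$

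Here the $\xi_j$ are Wishart eigenvalues with $d=n-1$ and $k=n+1$. The inverse Wishart mean gives $\mathbb E\sum_j\xi_j^{-1}=n-1$, so the bracket lies in $[1-nx,1]$. Also, $2c_n/\sqrt n$ is at most one and tends to one.

Substitute $x=\nu^2t^2/n$. The density of $t_i$, divided by $\nu$, is then at most one and tends to one pointwise. This gives the probability bound and the limit of the mean of $\frac1n\sum_i\phi(t_i)$. The variance of this sum is $O(1/n)$.

(b) Let $Z_i=\max_{k\ge2}k^2/(n\sigma_{ik}^2)$. Proposition 1(i) gives $\mathbb P(Z_i>z)\le\sum_{k\ge2}(C/\sqrt z)^{k^2}=O(z^{-2})$ for large $z$. Hence $\mathbb EZ_i\le C$. The nonzero eigenvalues of $R_i$ are at most $n\nu^2Z_i/k^2$, $k=2,\dots,n$, so

$$t_i^{-2}\le r_i^{-2}\le t_i^{-2}+\nu^2Z_i .$$

For $0<y<r^{-2}$, Markov's inequality now gives

$$\mathbb P(t_i\le r)\le\mathbb P(r_i\le r)\le\nu(r^{-2}-y)^{-1/2}+\min\{1,C\nu^2/y\}.$$

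For the uniform bound, take $y=r^{-2}/2$ and use $\min\{1,x\}\le\sqrt x$. For the limit, let $n\to\infty$ and then $y\to0$.

(c) We have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$. Also, $\sum_{k\ge1}\log(1+a^2/k^2)\le\int_0^\infty\log(1+a^2/x^2)\,dx=\pi a$. With the Cauchy–Schwarz inequality, these give

$$\log\det(I+R(\lambda))\le\pi\nu\sum_i\sqrt{n\lambda_iZ_i}\le\pi\nu\Big(n\sum_iZ_i\Big)^{1/2}=O_P(n\sqrt\nu).\qquad∎$$

We next solve the problem formed by the rank-one parts. Define

$$w(t)=\big((J/t)^{2/\mu}-1\big)_+,\qquad w_i=w(t_i),\qquad W=\sum_iw_iu_iu_i^\top,\qquad W_i=W-w_iu_iu_i^\top .$$

By Lemma 4(a), $m_n=\frac1n\sum_it_i^2w_i$ converges in probability to $m=\int_0^Jt^2w(t)\,dt$. This equals $9/4$ for $\mu=1$ and $4/3$ for $\mu=2$. The weights in Theorem 3, which are defined w.h.p., are $\hat\lambda_i=t_i^2w_i/(nm_n)$. Put

$$\hat L=L(\hat\lambda)=W/m_n,\qquad\hat L_i=W_i/m_n,\qquad\kappa=m^{\mu-1}.$$

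**Lemma 5.** *W.h.p., $\hat L_i\succeq cI$ for all $i$. Moreover,*

$$\operatorname{tr}\hat L^{1-\mu}=\kappa n+o_P(n),\qquad\operatorname{tr}\hat L^{-\mu}=\kappa J^2n+o_P(n),\qquad\sup_{\lambda\in\Delta}\operatorname{tr}\big(\hat L^{-\mu}L(\lambda)\big)\le\kappa n+o_P(n).$$

*Proof.* There are $(5/4+o_P(1))n$ agents with $t_j\le5/4$, and each has $w_j\ge w(5/4)>0$. Condition on all the $t_j$, and represent the directions of these agents as normalized Gaussian vectors. W.h.p. all these Gaussian vectors have squared norm at most $2n$. Apply Proposition 1(ii) after deleting any one of them, and take a union bound over the $O(n)$ deletions. This gives $W_i\succeq c_0I$ for all $i$ w.h.p., with an absolute constant $c_0>0$. The first claim follows.

Fix $T\ge J$ with $T^2\ge mc_0^{-\mu}$, and put $\tau_a=\operatorname{tr}(W^{-a})/n$. For $a=1,2$, interlacing gives

$$0\le\operatorname{tr}W_i^{-a}-\operatorname{tr}W^{-a}\le c_0^{-a}.\tag{6}$$

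Given the $t_j$, the vector $u_i$ is independent of $W_i$. Only $O_P(n)$ agents have $t_i\le T$. Hence Proposition 1(iii) and a union bound give $u_i^\top W_i^{-a}u_i=\tau_a+o_P(1)$, uniformly over these agents. With $q_i=u_i^\top W_i^{-1}u_i$, the Sherman–Morrison formula gives

$$u_i^\top W^{-a}u_i=\frac{u_i^\top W_i^{-a}u_i}{(1+w_iq_i)^a},\qquad a=1,2.\tag{7}$$

Taking the trace of $W^{-1}W=I$ yields

$$1=\frac1n\sum_i\frac{w_iq_i}{1+w_iq_i}.$$

The right side is increasing in each $q_i$. If every $q_i$ is replaced by a constant $q>0$, it converges in probability to the strictly increasing function $\Psi(q)=\int_0^J\frac{w(t)q}{1+w(t)q}\,dt$. The choice of $J$ ensures that

$$\Psi(1)=\int_0^J\big(1-(t/J)^{2/\mu}\big)\,dt=\frac{2J}{2+\mu}=1 .$$

Since $q_i=\tau_1+o_P(1)$ uniformly, it follows that $\tau_1\to1$ in probability. As $\tau_2\ge\tau_1^2$, equation (7) becomes

$$u_i^\top W^{-\mu}u_i=(1+o_P(1))\,\tau_\mu\min\{1,t_i^2/J^2\},$$

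uniformly for $t_i\le T$. Multiplying by $w_i/n$ and summing gives $\tau_{\mu-1}=(1+o_P(1))\tau_\mu m/J^2$. Since $\tau_{\mu-1}\to1$, we obtain $\tau_\mu\to J^2/m$. This proves the two trace formulas.

It also proves $u_i^\top W^{-\mu}u_i\le(1+o_P(1))t_i^2/m$ for $t_i\le T$. For $t_i>T$, the same bound follows from $\|W^{-\mu}\|\le c_0^{-\mu}$. Multiply by $m_n^\mu\lambda_int_i^{-2}$ and sum to obtain the last claim. ∎

**Lemma 6.** *Let $f^*$ be the minimum of $f_\mu(Q(\lambda))$ over $\Delta$. Then $f_\mu(\hat L)$, $f_\mu(Q(\hat\lambda))$ and $\max_if_\mu(\hat L_i)$ all equal $f^*+o_P(n)$.*

*Proof.* For $0<\rho\le1$, $X\succeq\rho I$ and $R\succeq0$, we claim that

$$f_\mu(X)-f_\mu(X+R)\le\rho^{-\mu}\log\det(I+R).\tag{8}$$

For $\mu=1$, the left side is at most $\log\det(I+R/\rho)$, and Bernoulli's inequality applies to each eigenvalue. For $\mu=2$, it equals $\int_0^1\operatorname{tr}((X+xR)^{-2}R)\,dx$. This is at most $\rho^{-1}$ times the corresponding integral for $\mu=1$, which proves (8).

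Fix $\rho$. Monotonicity, (8), Lemma 4(c), convexity and Lemma 5 give, uniformly in $\lambda$,

$$\begin{aligned}f_\mu(Q(\lambda))&\ge f_\mu(L(\lambda)+\rho I)-o_P(n)\\&\ge f_\mu(\hat L)-\operatorname{tr}\big(\hat L^{-\mu}(L(\lambda)+\rho I-\hat L)\big)-o_P(n)\\&\ge f_\mu(\hat L)-\rho\kappa J^2n-o_P(n).\end{aligned}$$

Since $\rho$ is arbitrary and $f^*\le f_\mu(Q(\hat\lambda))\le f_\mu(\hat L)$, the first two claims follow.

Finally, $\mathbb P(\min_it_i\le t)\le nt$, so $\max_iw_i=O_P(n^2)$. Apply (8) with $X=\hat L_i$ and $R=\hat L-\hat L_i$. This gives $0\le f_\mu(\hat L_i)-f_\mu(\hat L)\le O_P(\log n)$, uniformly in $i$. ∎

A nearly optimal value does not determine which weights vanish exactly. To decide this for agent $i$, we test it against the optimum of the other agents. Let $Q_i$ be the unique optimal matrix under the additional constraint $\lambda_i=0$, and set

$$H_i=Q_i^{-\mu}/\operatorname{tr}Q_i^{1-\mu}.$$

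This matrix is independent of $B_i$. First-order optimality gives $\operatorname{tr}(H_iB_j)\le1$ for $j\ne i$.

**Lemma 7.** *Both $\max_i|\operatorname{tr}H_i-J^2|$ and $\max_i\|H_i\|_F$ tend to zero in probability.*

*Proof.* Moving the weight $\hat\lambda_i$ to another agent gives a vector $\lambda\in\Delta$ with $\lambda_i=0$ and $Q(\lambda)\succeq\hat L_i$. Therefore

$$f^*\le f_\mu(Q_i)\le f_\mu(\hat L_i),\qquad\operatorname{tr}\big(Q_i^{-\mu}(\hat L_i-Q_i)\big)\le0.\tag{9}$$

Work on the event that all $\hat L_i\succeq cI$. Let $E$ be symmetric with $\|E\|\le\rho\le c/2$. Convexity and (9) give the first inequality below, and Taylor's theorem gives the second:

$$f_\mu(Q_i)-\operatorname{tr}(Q_i^{-\mu}E)\le f_\mu(\hat L_i+E)\le f_\mu(\hat L_i)-\operatorname{tr}(\hat L_i^{-\mu}E)+Cn\rho^2 .$$

Maximizing over $E$ yields

$$\|Q_i^{-\mu}-\hat L_i^{-\mu}\|_1\le\rho^{-1}\big(f_\mu(\hat L_i)-f^*\big)+Cn\rho .$$

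By Lemma 6, and since $\rho$ is arbitrary, the left side is $o_P(n)$ uniformly in $i$. Lemma 5 and (6) then give $\operatorname{tr}Q_i^{-\mu}=\kappa J^2n+o_P(n)$ and $\|Q_i^{-\mu}\|_F\le C\sqrt n+o_P(n)$, also uniformly.

It remains to note that $\operatorname{tr}Q_i^{1-\mu}=\kappa n+o_P(n)$ uniformly. This is immediate for $\mu=1$. For $\mu=2$, it follows from (9) and Lemmas 5 and 6. ∎

**Proof of Theorem 3.** Parts (b) and (c) follow from Lemmas 5 and 6. For (c), undoing the scaling multiplies the cost $(4/3+o_P(1))n$ by $\nu^2=n^2/N^2$.

For (a), put $\zeta_i=\operatorname{tr}(H_iB_i)$. If $\zeta_i>1$, a small step from $Q_i$ towards $B_i$ decreases the cost. Hence every minimizer has $\lambda_i>0$. On the other hand, convexity gives, for all $\lambda\in\Delta$,

$$f_\mu(Q(\lambda))\ge f_\mu(Q_i)+\lambda_i(1-\zeta_i)\operatorname{tr}Q_i^{1-\mu}.$$

Thus, if $\zeta_i<1$, every minimizer has $\lambda_i=0$.

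Call agent $i$ *exceptional* if $|r_i^2\zeta_i-J^2|\ge|r_i^2-J^2|$. For any other agent, $\zeta_i-1$ is nonzero and has the sign of $J-r_i$. Such an agent belongs to the support exactly when $r_i<J$.

We now count the exceptional agents. By Lemma 7, there is a deterministic sequence $\delta_n\to0$ such that w.h.p. all the events

$$\mathcal A_i=\{|\operatorname{tr}H_i-J^2|\le\delta_n,\ \|H_i\|_F\le\delta_n\}$$

hold. Condition on the other agents and on the eigenvalues of $B_i$. Then $r_i^2\zeta_i$ is a fixed convex combination of the variables $nv^\top H_iv$, where $v$ runs over the unit eigenvectors of $B_i$. Each $v$ is uniform on the sphere, so each variable has mean $\operatorname{tr}H_i$ and variance at most $2\|H_i\|_F^2$. On $\mathcal A_i$, convexity of the square bounds the conditional mean of $(r_i^2\zeta_i-J^2)^2$ by $3\delta_n^2$.

By Markov's inequality, for every fixed $\epsilon\in(0,1)$,

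$$\begin{aligned}\frac1n\sum_i\mathbb P(i\text{ is exceptional},\ \mathcal A_i)&\le\nu^{-1}\mathbb P(|r_1-J|\le\epsilon)\\&\quad+3\delta_n^2\,\nu^{-1}\mathbb E\big[(r_1^2-J^2)^{-2};\ |r_1-J|>\epsilon\big].\end{aligned}$$

The first term tends to $2\epsilon$ by Lemma 4(b). In the second, the integrand is at most $C_\epsilon(1+r_1)^{-4}$, where $C_\epsilon$ depends only on $\epsilon$. Integration by parts and $\mathbb P(r_1\le r)\le C\nu r$ show that this term is $O(C_\epsilon\delta_n^2)$. Letting $n\to\infty$ and then $\epsilon\to0$, we conclude that there are $o_P(n)$ exceptional agents.

Finally, $\{i:r_i<J\}$ consists of the agents with the largest $\operatorname{tr}A_i$. Its size is binomial with mean $(J+o(1))n$, so it equals $(J+o_P(1))n$. This proves (a). ∎

## V. Illustrative examples

Both examples are computed by hand.

First, let $n=N=2$ and $A_2=I$, and let $A_1$ have eigenvalues $b$ and $1/b$, with $b>1$. For every orientation,

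$$\det Q(\lambda)=1+(b+b^{-1}-2)\lambda_1(1-\lambda_1).$$

Both local polynomials have the form $1+ay+y^2/2$, and both satisfy $yp_i'(y)=p_i(y)$ at $y=\sqrt2$. Hence $\theta^\circ=1/\sqrt2$ and $\lambda^\circ=(1/2,1/2)$, which is the exact optimum. The rule of [3] gives $\lambda_1=2/(2+b+b^{-1})$ and a determinant below $3$. The optimal determinant is $(2+b+b^{-1})/4$, so the loss of that rule is unbounded as $b\to\infty$.

Second, consider the degenerate rank-one case $A_i=na_iu_iu_i^\top$. Then $p_i(y)=1+a_iy$, and (2) becomes

$$\lambda_i(\theta)=\tfrac1n(1-\theta/a_i)_+ .$$

This is water-filling of the kind found in [5]. Substituting $a_i=t_i^{-2}$ and $\theta=4/9$ gives the profile in Theorem 3(b).

## VI. Conclusions

For independent, uniformly oriented ellipsoids with $n\to\infty$ and $\log N=o(n)$, the volume program of [1] can be solved with vanishing expected loss per dimension from local eigenvalues and one shared scalar. No condition on the spectra is needed, and the range of $N$ cannot be enlarged for weights that ignore orientation. For square Gaussian Wishart covariances with $N\gg n\gg1$, the exact optimum uses about $3n/2$ agents for the volume cost and $2n$ for the trace cost. Up to $o(n)$ exceptions, they are identified by their local information traces.
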